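# Delayed SGD at the Edge of Stability: A Curvature-Constrained Limit and Generalization at a Fixed Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments indicate that gradient delay lowers the generalization error of neural networks even when the learning rate $\eta$ is held fixed. We identify a mechanism for this and prove it in a two-scale limit. The losses we treat have a stiff part and a slow part, as does the squared loss of any smooth network on tightly clustered data. On such losses, large-batch SGD with delay $\tau$ converges to the gradient flow constrained to have all Hessian eigenvalues at most $\frac2\eta\sin\frac{\pi}{4\tau+2}$. Any number of eigenvalues may reach this bound together. For $\tau=0$ the result is a convergence theorem for the central flow at the edge of stability. As a consequence, smooth networks with a dense first layer, of any depth and width, generalize for $\widetilde\Omega(n\tau)$ normalized iterations, where $n$ is the sample size. For a two-layer network we compute the error itself. After $T_0$ normalized iterations it is about $\pi T_0/((2\tau+1)n)$ until it saturates, so this horizon is sharp. For diagonal networks the limit solves a Lasso problem whose radius is of order $1/(\eta\tau)$.

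## 1 Introduction

Asynchronous training lets each worker send its gradient without waiting for the others. The server then performs the delayed update $w_{t+1}=w_t-\eta g_{t-\tau}$, where $g_{t-\tau}$ is a stochastic gradient computed $\tau$ steps earlier. What this delay costs in optimization is well understood [2]–[4].

Its effect on generalization is less clear. Deng et al. [1] observed that increasing $\tau$ narrows the gap between the test and training losses of deep networks. For convex quadratic losses they gave a bound with leading term of order $T/(n\tau)$ after $T$ iterations. The factor $1/\tau$ in that bound comes from the condition $\eta\le 1/(20\mu(\tau+1))$, where $\mu$ is the largest curvature. Their experiments, however, use the same $\eta$ for every delay, and they leave the non-convex case open. Why should delay help when the learning rate does not change?

Our answer is that a non-convex model changes its curvature. Once the curvature exceeds a threshold of order $1/(\eta\tau)$, the delayed iteration oscillates, and the oscillation pushes the curvature back. Training thus enforces a relation $\eta\mu\tau\lesssim1$ by itself. Our contributions are as follows.

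- We prove that delayed SGD converges to a gradient flow with a semidefinite constraint on the Hessian (Theorem 1). No gap between the top eigenvalues is required. The boundedness of the oscillation is proved, and the condition we need on the constraint holds for almost every $\eta$.
- We deduce a generalization bound for smooth networks of any depth and width that decreases with $\tau$ at fixed $\eta$ (Theorem 2). Both theorems extend to updates that mix several delays (Corollary 1).
- We show that the $T/(n\tau)$ law of [1] gives the actual generalization error of a two-layer network at fixed $\eta$ (Theorem 3). For diagonal networks, delay limits overfitting at all times along the flow (Proposition 2).

These are limit theorems. The separation of scales and the batch size tend to infinity, while the network, the sample size, $\eta$ and $\tau$ stay fixed.

## 2 Related work

**Delayed gradient methods.** Generating functions were applied to delayed SGD on quadratics by Arjevani et al. [3] and then by Deng et al. [1]. Further upper bounds on the generalization error, obtained through algorithmic stability, appear in [5]–[7]. The stability threshold of the scalar delayed recursion is due to Levin and May [8]. Giladi et al. [9] used this threshold to determine which minima are linearly stable under delay. We describe the nonlinear dynamics once the threshold is reached.

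**Edge of stability.** Cohen et al. [10] observed that gradient descent holds the top Hessian eigenvalue near $2/\eta$. Damian et al. [11] identified the cubic self-stabilization mechanism and analyzed it for one unstable eigenvalue. Cohen et al. [12] introduced the central flow, which allows several unstable eigenvalues, and supported it by informal arguments and experiments. Our limit equation is their flow, restricted to a manifold and with the threshold of [8]. Berthier [13] gives a perturbative, multiple-timescale derivation of the central flow, and Marion [14] proposes another continuous-time model. Rigorous limit flows are known for normalized gradient descent and for scale-invariant losses when the top eigenvalue is simple [15], [16]. We know of no earlier convergence theorem for the central flow with several unstable eigenvalues, with or without delay. The drift studied here differs from the one caused by gradient noise [17], which is negligible in our regime.

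**Curvature and generalization.** Low curvature controls input gradients [18], the $\ell_1$ norm in diagonal networks with uncentered data [19], and a weighted total variation in shallow networks [20]. We use the first two observations. Theorem 1 supplies the curvature bound they need along the whole trajectory.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ for the Euclidean and trace inner products. Smooth means $C^\infty$. The constants $C,c>0$ and those in $O(\cdot)$ may change from line to line. They never depend on the iteration or on the small parameter $\delta$ below.

### 3.1 Problem formulation

Let $\varphi(w;x)$ be a smooth network with parameters $w\in\mathbb R^d$ and input $x\in\mathbb R^D$. Its population risk is $F(w)=\frac12\mathbb E(\varphi(w;x)-y)^2$. The empirical risk on an i.i.d. sample $\mathcal S$ of size $n$ is $F_{\mathcal S}$, and the generalization error is $F-F_{\mathcal S}$.

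The data form $m$ clusters of radius of order $\delta$. To draw an example, choose $j$ uniformly from $\{1,\dots,m\}$ and set

$$x=\mu_j+\delta\tilde x,\qquad y=\nu_j+\delta\tilde y .$$

Given $j$, the pair $(\tilde x,\tilde y)$ is bounded and centered, and its law does not depend on $\delta$. Suppose cluster $j$ receives $n_j\ge1$ examples. For example $i$ in cluster $j=j(i)$, put

$$r_i(w,\delta)=\frac{\varphi(w;\mu_j+\delta\tilde x_i)-\varphi(w;\mu_j)}{\delta}-\tilde y_i .$$

This function extends smoothly to $\delta=0$. Let $\bar r_j$ be its mean over cluster $j$. Splitting the loss into cluster means and variances gives

$$F_{\mathcal S}(w)=G_\delta(w)+\delta^2h(w,\delta),\qquad G_\delta(w)=\tfrac12\|g(w,\delta)\|^2, \tag{1}$$

where

$$g_j=\sqrt{n_j/n}\,\big(\varphi(w;\mu_j)-\nu_j+\delta\bar r_j\big),\qquad h=\frac1{2n}\sum_i\big(r_i-\bar r_{j(i)}\big)^2 .$$

The stiff part $G_\delta$ fits the cluster centers. The slow part $h$ fits the variation inside the clusters, including the noise. Theorem 1 uses only the form (1), with arbitrary smooth $g$ and $h\ge0$.

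Write $h(w)=h(w,0)$ and $H=\nabla^2G_0$. Let $\mathcal M$ be the manifold of zeros of $g(\cdot,0)$ at which $\partial_wg$ has rank $m$, and let $P(w)$ be the orthogonal projector onto its tangent space.

### 3.2 Delayed gradient methods

Starting from $w_{-\tau},\dots,w_0$, delayed SGD performs

$$w_{t+1}=w_t-\eta\nabla f(w_{t-\tau};B_t). \tag{2}$$

The mini-batches $B_t$ are i.i.d., and the noise $\xi(w;B)=\nabla f(w;B)-\nabla F_{\mathcal S}(w)$ has mean zero. For clustered data, a batch draws $b$ examples uniformly with replacement from each cluster and gives cluster $j$ the weight $n_j/n$. When $m=1$ this is ordinary mini-batch SGD. We set

$$p=2\tau+1,\qquad \lambda_\tau=\frac2\eta\sin\frac{\pi}{2p}\le\frac{\pi}{\eta p}.$$

### 3.3 The constrained flow

Let $\mathcal C_\tau=\{w\in\mathcal M: H(w)\preceq\lambda_\tau I\}$. For a fixed matrix $\Sigma$, write $\nabla^3G_0[\Sigma]=\nabla_w\langle H(w),\Sigma\rangle$.

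**Definition 1 (constrained flow).** A constrained flow is a locally Lipschitz curve $\bar w(s)$ in $\mathcal C_\tau$ such that, for almost every $s$ and some matrix $\Sigma=\Sigma(s)$,

$$\dot{\bar w}=-P(\bar w)\big(\nabla h(\bar w)+\nabla^3G_0(\bar w)[\Sigma]\big),\qquad \Sigma\succeq0,\qquad (H(\bar w)-\lambda_\tau I)\Sigma=0. \tag{3}$$

This is the projected gradient flow of $h$ on $\mathcal C_\tau$. We make two assumptions along the flow.

**Assumption 1 (regular constraint).** At each point $w$ of the flow, some tangent vector $v$ satisfies $H(w)+\partial H(w)[v]\prec\lambda_\tau I$.

**Assumption 2 (small nondegenerate noise).** There are constants $C_0,c_0>0$ and a level $\sigma=\sigma(\delta)\in[\delta^{C_0},\delta]$ such that the following hold for small $\delta$ on a fixed neighborhood of the flow:

1. $\|\nabla f-\nabla G_\delta\|+\|\nabla^2f-\nabla^2G_\delta\|\le C_0\delta$ for every batch;
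2. $\mathbb E\|\xi\|^4\le C_0\sigma^4$;
3. $\mathbb E\langle\xi,v\rangle^2\ge c_0\sigma^2$ for every unit vector $v$ in the row space of $\partial_wg(w,\delta)$.

The next lemma shows that these assumptions are mild. Proofs not given in the text are in the supplementary materials.

**Lemma 1.**

(a) For almost every $\eta$, Assumption 1 holds at all points of $\mathcal C_\tau$, for all $\tau$.

(b) Every constrained flow satisfies $\frac{d}{ds}h(\bar w)=-\|\dot{\bar w}\|^2$ almost everywhere. Hence $\|\bar w(s)-\bar w(0)\|^2\le s\,h(\bar w(0))$.

(c) Suppose Assumption 1 holds on $\mathcal C_\tau$ and $\mathcal M$ contains every zero of $g(\cdot,0)$. Then a constrained flow exists for all $s\ge0$ from every point of $\mathcal C_\tau$. For clustered data, the second condition holds for almost every $(\nu_1,\dots,\nu_m)$.

(d) For clustered data and $b\le\delta^{-O(1)}$, Assumption 2 holds on bounded time intervals with $\sigma=\delta/\sqrt b$, provided the $r_i(\bar w(s),0)$ are never all equal within a cluster. For $m=1$ it suffices that $h(\bar w(0))>0$. No proviso is needed if every drawn label is perturbed by an independent random $\pm\delta$.

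## 4 Self-stabilization via generating functions

Along a direction of curvature $\lambda$, the linearization of (2) acts on the last $\tau+1$ positions by

$$A_\lambda(q_0,\dots,q_\tau)=(q_0-\eta\lambda q_\tau,\,q_0,\dots,q_{\tau-1}).$$

The generating function of each solution is a polynomial multiple of $(1-x+\eta\lambda x^{\tau+1})^{-1}$, the series used in [1], [3]. Those works keep its poles outside the unit circle. We need to follow the poles across it.

**Lemma 2.** For $0<\lambda<\lambda_\tau$, all eigenvalues of $A_\lambda$ lie in the open unit disc. At $\lambda_\tau$, the only ones outside the open disc are $e^{\pm i\pi/p}$. They are simple, and their modulus $\rho(\lambda)$ satisfies $\rho'(\lambda_\tau)>0$.

The critical oscillation therefore changes sign after exactly $p$ steps. The sum of the squared coefficients of the generating function has a simple pole at $\lambda_\tau$. Multiplying this sum by $\lambda_\tau-\lambda$ gives an energy that remains meaningful beyond the threshold.

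**Lemma 3.** There are $\lambda^+>\lambda_\tau$ and positive definite quadratic forms $Q_\lambda$, analytic in $\lambda\in(0,\lambda^+)$, such that

$$Q_\lambda(A_\lambda q)-Q_\lambda(q)=(\lambda-\lambda_\tau)q_\tau^2-\|q+A_\lambda^pq\|^2. \tag{4}$$

A positive definite form satisfying (4) also exists for $\lambda=0$ if $A_0$ is replaced by the shift $q\mapsto(0,q_0,\dots,q_{\tau-1})$.

We now turn to the nonlinear iteration. Fix a constrained flow on a bounded interval and a thin tube around it. For small $\delta$, the zeros of $g(\cdot,\delta)$ near the flow form a manifold $\mathcal M_\delta$. The nearest-point projection $\Pi_\delta$ onto it is smooth in $(w,\delta)$ on the tube.

For $z\in\mathcal M_\delta$, the Hessian is $H_\delta(z)=\nabla^2G_\delta(z)=\partial_wg^\top\partial_wg$. Its kernel is the tangent space, with projector $P_\delta(z)$. If the tube is thin enough, its other eigenvalues stay in a compact subset of $(0,\lambda^+)$.

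Describe the state at time $t$ by

$$z=\Pi_\delta(w_t),\qquad q=(q_0,\dots,q_\tau),\qquad q_l=w_{t-l}-z .$$

The vector $q_0$ is normal to $\mathcal M_\delta$. Define

$$A_zq=\big((I-P_\delta(z))q_0-\eta H_\delta(z)q_\tau,\ q_0,\dots,q_{\tau-1}\big).$$

Applying Lemma 3 in an eigenbasis of $H_\delta(z)$ gives a uniformly positive definite form $Q_z$ with

$$Q_z(A_zq)-Q_z(q)=\langle q_\tau,(H_\delta(z)-\lambda_\tau I)q_\tau\rangle-\|q+A_z^pq\|^2. \tag{5}$$

The eigenvalue $0$ is isolated, so each block of $Q_z$ is an analytic function of the matrix $H_\delta(z)$. Thus $Q_z$ is smooth in $z$, even where eigenvalues cross.

Write one step as $w_{t+1}=w_t-\eta(\nabla G_\delta(w_{t-\tau})+e)$. Let $(z',q')$ be the new state, and put $E=\|e\|(\|q\|+\|e\|)$. For a normal vector $a$ and any vector $a'$, both small,

$$\Pi_\delta(z+a+a')=z+P_\delta(z)a'+O\big(\|a'\|(\|a\|+\|a'\|)\big).$$

Take $a=q_0-\eta H_\delta(z)q_\tau$ and expand $\nabla G_\delta(z+q_\tau)$. This gives

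$$z'-z=-\tfrac\eta2P_\delta(z)\nabla^3G_\delta(z)[q_\tau,q_\tau]-\eta P_\delta(z)e+O(\|q\|^3+E). \tag{6}$$

It follows that $q'$ equals $A_zq$, plus a homogeneous quadratic in $q$, plus $O(\|q\|^3+\|e\|)$. Since $\|z'-z\|=O(\|q\|^2+\|e\|)$, there is a homogeneous cubic $c_z$, smooth in $z$, such that

$$Q_{z'}(q')=Q_z(A_zq)+c_z(q)+O(\|q\|^4+E). \tag{7}$$

The cubic term is too large to treat as an error, so we cancel it using the change of sign after $p$ steps. Let $K_z(q)=\frac12\sum_{k=0}^{p-1}c_z(A_z^kq)$. Then $K_{z'}(q')=K_z(A_zq)+O(\|q\|^4+E)$. Because $c_z$ is odd,

$$\begin{aligned}c_z(q)+K_z(A_zq)-K_z(q)&=\tfrac12\big(c_z(q)-c_z(-A_z^pq)\big)\\&\le C\|q\|^2\|q+A_z^pq\|\le\|q+A_z^pq\|^2+C\|q\|^4.\end{aligned} \tag{8}$$

The negative term in (5) absorbs the first term on the right.

Finally, take a nearby comparison point $u\in\mathcal M_\delta$. We have $P_\delta(z)(u-z)=u-z+O(\|u-z\|^2)$. Hence (6) and a Taylor expansion of $H_\delta$ give

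$$\begin{aligned}\|z'-u\|^2-\|z-u\|^2={}&\eta\langle q_\tau,(H_\delta(u)-H_\delta(z))q_\tau\rangle+2\eta\langle u-z,P_\delta(z)e\rangle\\&+O\big(\|q\|^2(\|u-z\|^2+\|q\|^2)+E\big).\end{aligned} \tag{9}$$

The matrix $H_\delta(z)$ appears with opposite signs in (5) and (9). Adding $\eta$ times (5), (7) and (8) to (9) proves the following.

**Proposition 1.** Let $V(z,q;u)=\|z-u\|^2+\eta Q_z(q)+\eta K_z(q)$. When $q$, $e$ and $z-u$ are small, $V$ lies between two positive multiples of $\|z-u\|^2+\|q\|^2$, and

$$\begin{aligned}V(z',q';u)-V(z,q;u)\le{}&\eta\langle q_\tau,(H_\delta(u)-\lambda_\tau I)q_\tau\rangle+2\eta\langle u-z,P_\delta(z)e\rangle\\&+C\|q\|^2V(z,q;u)+CE.\end{aligned} \tag{10}$$

The first term on the right involves the curvature at $u$ only. It is nonpositive whenever $u$ satisfies the constraint, however many directions are unstable at the iterate. This leads to our main result.

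**Theorem 1.** Fix $\eta>0$, $\tau\ge0$ and $T_0>0$. Let $\bar w$ be a constrained flow on $[0,\eta T_0]$ that satisfies Assumptions 1 and 2. Put $T=\lfloor T_0/\delta^2\rfloor$ and

$$\varepsilon_\delta=\max_{0\le l\le\tau}\|w_{-l}-\bar w(0)\|^2+\frac\sigma\delta+\delta^{2/5}\log\frac1\delta .$$

Then, for all small $\delta$, delayed SGD satisfies

$$\mathbb E\min\Big\{1,\ \max_{0\le t\le T}\|w_t-\bar w(\eta\delta^2t)\|^2\Big\}\le C\varepsilon_\delta .$$

Moreover, $\sum_{0\le t<T}G_\delta(w_t)\le C$ with probability at least $1-C\varepsilon_\delta$.

We call $T_0\approx\delta^2T$ the normalized number of iterations.

*Remark 1.* If $G_0$ is quadratic and $H\prec\lambda_\tau I$, then $\Sigma=0$ and the limit does not depend on $\tau$. On this time scale, the whole effect of delay comes from the ability of the model to change its curvature.

*Remark 2.* For clustered data, training need not start near $\mathcal M$. Suppose delayed gradient descent on $G_0$ converges from the given initialization to a point $\bar w(0)\in\mathcal C_\tau$. Over any fixed number of steps, (2) converges to that iteration as $\delta\to0$. Theorem 1 therefore applies after a burn-in period that grows slowly enough.

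## 5 Generalization error of delayed stochastic gradient descent

From now on the data are clustered, and $w_{-\tau}=\dots=w_0=\bar w(0)$. The batch size $b$ tends to infinity as $\delta\to0$, at most polynomially in $1/\delta$, and $\sigma=\delta/\sqrt b$. Thus $\varepsilon_\delta\to0$.

Consider a network with a dense first layer, $\varphi(w;x)=\psi(Wx;\vartheta)$ with $w=(W,\vartheta)$. The smooth function $\psi$ is arbitrary. Once the centers are fitted the risk has scale $\delta^2$, so we measure the error relative to $F+\delta^2$.

**Theorem 2.** Suppose $\|\mu_j\|\ge1$, $\|\tilde x\|\le1$ and $|\tilde y|\le1$. Fix $R_0,h_0,T_0>0$ and $\alpha\in(0,1)$, and set

$$R^2=\frac{4\pi m^2}{2\tau+1}\Big(\frac{R_0^2}{\eta}+h_0T_0\Big),\qquad \epsilon_{\rm gen}=2\sqrt{\frac{(m+2+2R^2)\log(6mD/\alpha)}{n}} .$$

Assume $\epsilon_{\rm gen}\le\frac12$. With probability at least $1-\alpha$ over the sample, the following holds. Let $\bar w$ be any constrained flow on $[0,\eta T_0]$ that satisfies Assumptions 1 and 2 and starts with $\|W\|\le R_0$ and $h\le h_0$. Then, with probability over the batches tending to one as $\delta\to0$,

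$$|F(w_t)-F_{\mathcal S}(w_t)|\le\epsilon_{\rm gen}\big(F(w_t)+\delta^2\big)\qquad\text{for all }0\le t\le T_0/\delta^2 .$$

For fixed $m$, $R_0$ and $h_0$, and for $\tau\ge1$, this reads

$$\epsilon_{\rm gen}=\widetilde O\Bigg(\sqrt{\frac1n+\frac1{n\eta\tau}+\frac{T_0}{n\tau}}\Bigg).$$

The depth, the width and the derivatives of $\psi$ affect how small $\delta$ must be, but they do not enter $\epsilon_{\rm gen}$. The learning rate can be the same for all delays under which the starting point lies in $\mathcal C_\tau$.

## 6 Extension to mixed delays

A server may combine gradients of different ages. Let $\omega_0,\dots,\omega_\tau\ge0$ sum to one, with $\omega_\tau>0$. Using independent batches, the update is

$$w_{t+1}=w_t-\eta\sum_{l=0}^\tau\omega_l\nabla f(w_{t-l};B_{t,l}). \tag{11}$$

Let $\lambda_\omega$ be the smallest $\lambda>0$ for which $\zeta^{\tau+1}-\zeta^\tau+\eta\lambda\sum_l\omega_l\zeta^{\tau-l}$ has a root of modulus one.

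**Corollary 1.** Suppose that at $\lambda_\omega$ the roots of modulus one are a single simple non-real pair $\zeta,\bar\zeta$. Suppose also that $\zeta^3\ne1$ and that their modulus has positive derivative in $\lambda$. Then Theorems 1 and 2 hold for (11), with $\lambda_\omega$ in place of $\lambda_\tau$ and $\eta\lambda_\omega$ in place of $\pi/(2\tau+1)$. Uniform weights with $\tau\ge1$ satisfy these conditions, and for them

$$\eta\lambda_\omega=2(\tau+1)\sin^2\frac{\pi}{2\tau+2}\le\frac{\pi^2}{2(\tau+1)} .$$

## 7 Validation on solvable networks

An upper bound that decreases with $\tau$ does not show that the error decreases. We therefore solve (3) in two models with one cluster.

**A two-layer network fitting noise.** Let $\varphi(w;x)=a\langle u,x\rangle$ on $\mathbb R^{D+1}$, with basis $e_0,\dots,e_D$. Take $\mu_1=e_0$ and $\nu_1=0$. Let $\tilde x$ be uniform on $\{\pm e_1,\dots,\pm e_D\}$ and let $\tilde y$ be an independent random sign. Training starts at $a=1$, $u=0$.

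Write $\bar y=\frac1n\sum_i\tilde y_i$. With probability at least $1-n^2/D-2/n$, the $\tilde x_i$ are orthonormal and $\bar y^2\le\frac12$. Fix such a sample.

**Theorem 3.** Let $1<\lambda_\tau\le\sqrt n/3$. There are a time $T_*=O(\eta^{-1}\sqrt n\log(2\lambda_\tau))$ and a function

$$\Gamma_\tau(T_0)=\frac12\Big[1-\exp\Big(-\frac{4T_0}{n}\sin\frac{\pi}{4\tau+2}\Big)\Big]+O\Big(\bar y^2+\frac nD+\frac{\lambda_\tau\log(2\lambda_\tau)}{\sqrt n}\Big),$$

both with absolute implied constants, for which the following holds. Fix $T_*\le T_1<T_2$ and average over the steps with $\delta^2t\in[T_1,T_2]$. As $\delta\to0$, the average of $(F-F_{\mathcal S})(w_t)/\delta^2$ converges in probability to the average of $\Gamma_\tau$ over $[T_1,T_2]$. The average of $F(w_t)/\delta^2$ is at most $2$ with probability tending to one.

The main term does not involve $\eta$ and is strictly decreasing in $\tau$. For $T_0\ll n\tau$ it is approximately

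$$\frac{2T_0}{n}\sin\frac{\pi}{4\tau+2}\approx\frac{\pi T_0}{(2\tau+1)n}.$$

It reaches constant order when $T_0$ is of order $n\tau$. The horizon in Theorem 2 is therefore sharp up to the logarithm.

*Remark 3.* Some noise is necessary in Theorem 1. If $\bar y=0$ in this example, full-batch iterates keep $g=0$ forever. No oscillation starts, and the iterates cross the threshold along the unconstrained flow.

**A diagonal network.** Let $\varphi(w;x)=\langle\beta,x\rangle$ with $\beta=u\odot u-v\odot v$. Take $\mu_1=\mathbf 1$, so that the features have a common nonzero mean. Suppose $\|\tilde x\|_\infty\le1$ and $|\tilde y|\le1$. Here $h$ is a convex quadratic function of $\beta$. Its population counterpart is the within-cluster risk $h_{\rm pop}=\frac12\mathbb E(\langle\beta,\tilde x\rangle-\tilde y)^2$.

**Proposition 2.** Let $R_\tau=\lambda_\tau/4$ and $0<|\nu_1|<R_\tau$. Start at a point of $\mathcal C_\tau$ with $h>0$ and no zero coordinate. Then a constrained flow exists for all $s\ge0$, Theorem 1 applies on every bounded interval, and

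$$h(\bar w(s))=\min\big\{h(\beta):\|\beta\|_1\le R_\tau,\ \langle\mathbf 1,\beta\rangle=\nu_1\big\}+O(1/s).$$

With probability at least $1-\alpha$ over the sample, and with an absolute constant $C$,

$$\sup_{s\ge0}\,|h_{\rm pop}-h|(\bar w(s))\le C(1+R_\tau)^2\sqrt{\log(2D/\alpha)/n}.$$

The delay thus sets the radius $R_\tau\le\pi/(4\eta(2\tau+1))$ of a Lasso problem. If $\eta(2\tau+1)$ is small enough for the feasible set to contain an interpolator, the flow fits the noise completely. A larger delay shrinks that set at the same learning rate.

## 8 Conclusion and future work

On two-scale non-convex losses, delayed SGD follows a gradient flow whose curvature is capped at about $\pi/(2\eta\tau)$. The cap gives a generalization bound that improves with the delay at a fixed learning rate, and in a two-layer network it produces the $T/(n\tau)$ law.

Several questions remain. The constant in Theorem 1 depends on the network and the sample, so we have not shown that this mechanism accounts quantitatively for the experiments of [1]. The exponent $2/5$ is probably not optimal. Small batches, and delays that change randomly between steps, are not covered.

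---

# Supplementary materials

## A Proof of Lemma 1

**(a)** Suppose Assumption 1 fails at $w\in\mathcal C_\tau$. As $v$ ranges over the tangent space, the affine family $H-\lambda_\tau I+\partial H[v]$ then misses the open cone of negative definite matrices. Separation gives $\Sigma\succeq0$ of trace one with

$$\langle\Sigma,\,H-\lambda_\tau I+\partial H[v]\rangle\ge0\qquad\text{for every tangent }v .$$

Hence $\langle\Sigma,\partial H[v]\rangle=0$ for all such $v$. Since $H\preceq\lambda_\tau I$, we also get $(H-\lambda_\tau I)\Sigma=0$.

These two identities say that $(w,\Sigma^{1/2})$ is a critical point of the smooth function $\operatorname{tr}(Y^\top H(w)Y)$ on $\mathcal M\times\{\|Y\|_F=1\}$, with value $\lambda_\tau$. By Sard's theorem, the critical values form a null set. A countable union over $\tau$ finishes the proof.

**(b)** Fix an interior time $s$ at which (3) holds. The function $s'\mapsto\langle\Sigma(s),H(\bar w(s'))-\lambda_\tau I\rangle$ is nonpositive and vanishes at $s$. Therefore $\langle\nabla^3G_0[\Sigma],\dot{\bar w}\rangle=0$. Pairing (3) with $\dot{\bar w}$ gives the identity. The distance bound follows from the Cauchy–Schwarz inequality and $h\ge0$.

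**(c)** The set $\mathcal C_\tau$ is the preimage of the closed convex cone $\{0\}\times\{X\preceq0\}$ under $w\mapsto(g(w,0),H(w)-\lambda_\tau I)$. Consider the vectors $\partial_wg^\top a+\nabla^3G_0[\Sigma]$, with $a\in\mathbb R^m$ and $\Sigma$ as in (3). If such a vector vanishes, pairing it with the $v$ of Assumption 1 gives $\Sigma=0$, and then $a=0$.

This is the constraint qualification of [21, Theorem 6.14]. That theorem shows that $\mathcal C_\tau$ is Clarke regular and that these vectors form its normal cone $N(w)$.

On a closed Clarke regular set, the inclusion $\dot w\in X(w)-N(w)$ has a local solution for every continuous vector field $X$ [22]. With $X=-\nabla h$, this inclusion is (3). The argument in (b) bounds the speed by $\|\nabla h\|$ and keeps the solution bounded on bounded intervals. The solution therefore extends to all times.

The last claim is Sard's theorem for the map $w\mapsto(\varphi(w;\mu_j))_{j\le m}$.

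**(d)** Put $\hat g_j=\sqrt{n/n_j}\,g_j$ and $\hat r_i=r_i-\bar r_{j(i)}$. The loss of an example $i$ in cluster $j$ is $\frac12(\hat g_j+\delta\hat r_i)^2$, which gives item 1.

The gradient of this loss is $\hat g_j\nabla\hat g_j+\delta\hat r_i\nabla\hat g_j+O(\delta(\|g\|+\delta))$. Averaging $b$ independent draws gives item 2, together with

$$\mathbb E\langle\xi,v\rangle^2=\frac{\delta^2}{b}\Big[\sum_j\frac{n_j^2}{n^2}\operatorname{Var}_j(r)\,\langle\nabla\hat g_j,v\rangle^2+O(\|g\|+\delta)\Big].$$

Here $\operatorname{Var}_j(r)$ is the empirical variance of the $r_i$ in cluster $j$. If these variances are positive along the flow, item 3 follows in a thin tube by compactness and the rank condition.

Perturbing the labels adds $1$ to each variance and leaves the mean gradient unchanged. For $m=1$ the variance is $2h$. It stays positive because $|\frac d{ds}h|\le\|\nabla h\|^2\le Ch$ on bounded sets. ∎

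## B Proof of Lemmas 2 and 3

**Lemma 2.** The eigenvalues of $A_\lambda$ solve $\zeta^\tau(\zeta-1)=-\eta\lambda$. By [8], all of them lie in the open unit disc exactly when $0<\eta\lambda<2\cos(\tau\pi/p)$, and the right side equals $\eta\lambda_\tau$.

At $\lambda_\tau$ they lie in the closed disc by continuity. A root of modulus one satisfies $|\zeta-1|=2\sin(\pi/2p)$, so it equals $e^{\pm i\pi/p}$. Substitution confirms that these are roots. They coincide when $\tau=0$.

Logarithmic differentiation gives

$$\frac{d\log\lambda}{d\log\zeta}=\tau+\frac{\zeta}{\zeta-1}.$$

On the unit circle the real part is $\tau+\frac12>0$. So the roots are simple and $\rho'(\lambda_\tau)>0$. ∎

Two consequences will be used in Appendix C. Decrease $\lambda^+$ if necessary, fix $\lambda_->0$, and let $\lambda\in[\lambda_\tau,\lambda^+)$. Then, for all $k\ge0$ and all $\lambda'\in\{0\}\cup[\lambda_-,\lambda]$,

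$$\|A_{\lambda'}^k\|\le C\rho(\lambda)^k,\qquad \|A_\lambda^k(1,0,\dots,0)\|\ge c\rho(\lambda)^k. \tag{12}$$

For $\lambda'$ near $\lambda_\tau$, the upper bound follows from the spectral decomposition and the monotonicity of $\rho$. For smaller positive $\lambda'$ it follows from compactness, and $A_0$ has bounded powers.

For the lower bound, a left eigenvector with first coordinate zero must vanish, as one sees coordinate by coordinate. Pairing with the left eigenvector of a critical root gives the bound.

**Lemma 3.** For $0<\lambda<\lambda_\tau$, define

$$Q_\lambda(q)=\sum_{k\ge0}\Big[(\lambda_\tau-\lambda)(A_\lambda^kq)_\tau^2+\|(I+A_\lambda^p)A_\lambda^kq\|^2\Big].$$

This form is analytic in $\lambda$ and satisfies (4). It is positive definite because $I+A_\lambda^p$ is invertible. The same formula works for the nilpotent shift.

Near $\lambda_\tau$, write $A_\lambda^kq=\sum_\zeta\zeta^k\mathsf P_\zeta q+A_\lambda^k\mathsf P_sq$. The sum runs over the one or two critical roots, and $\mathsf P_s$ projects onto the remaining spectrum. The roots and projections are analytic in $\lambda$.

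Insert this decomposition into the series. Terms containing $\mathsf P_s$ converge uniformly on a complex neighborhood of $\lambda_\tau$, so they are analytic there. Each remaining term belongs to a pair of critical roots $\zeta,\zeta'$. It equals an analytic function times

$$\frac{\lambda_\tau-\lambda}{1-\zeta\zeta'}\qquad\text{or}\qquad\frac{(1+\zeta^p)(1+\zeta'^p)}{1-\zeta\zeta'} .$$

The denominator vanishes at $\lambda_\tau$ only when $\zeta'=\bar\zeta$. In that case it equals $1-\rho^2$ and has a simple zero. The first numerator has a simple zero and the second a double zero. Hence $Q_\lambda$ extends analytically across $\lambda_\tau$, and so does the identity (4).

At the threshold, for some $c>0$,

$$Q_{\lambda_\tau}(q)=c\,|(\mathsf P_\zeta q)_\tau|^2+\sum_{k\ge0}\|(I+A_{\lambda_\tau}^p)A_{\lambda_\tau}^k\mathsf P_sq\|^2 .$$

The eigenvector $(\zeta^\tau,\dots,\zeta,1)$ has nonzero last coordinate, and $I+A_{\lambda_\tau}^p$ is invertible on the range of $\mathsf P_s$. So the form is positive definite at $\lambda_\tau$, and by continuity slightly beyond it. ∎

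## C Proof of Theorem 1

We may assume that $\varepsilon_\delta$ is small, since otherwise the claims are trivial. Write $s_t=\eta\delta^2t$, and let $(z_t,q_t)$ be the state at time $t$. We first bound the total energy of the oscillation. We then show that the constraint is rarely violated, and finally compare the iterates with the flow.

### C.1 Comparison curves

The condition in Assumption 1 is open in $w$ and convex in $v$. A partition of unity on $[0,\eta T_0]$ therefore gives a Lipschitz tangent field $v(s)$ with

$$H+\partial H[v]\preceq(\lambda_\tau-2c_1)I$$

along the flow, for some $c_1>0$. Thus $\langle\Sigma,\partial H[v]\rangle\le-2c_1\operatorname{tr}\Sigma$. Pairing (3) with $v$ shows that $\operatorname{tr}\Sigma\le C$.

For small $\kappa>0$, put $U_\kappa(s)=\Pi_\delta(\bar w(s)+\kappa v(s))$. Then

$$U_\kappa=\bar w+\kappa v+O(\kappa^2+\delta),\qquad \dot U_\kappa=\dot{\bar w}+O(\kappa+\delta).$$

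Also $H_\delta(U_\kappa)=(1-\kappa)H+\kappa(H+\partial H[v])+O(\kappa^2+\delta)$. Hence there is $C_1$ such that

$$H_\delta(U_\kappa)\preceq(\lambda_\tau-c_1\kappa)I\qquad\text{for all small }\kappa\ge C_1\delta. \tag{13}$$

We use two curves: $U_{C_1\delta}$, and $U_\kappa$ for a small constant $\kappa$ chosen in C.2.

Let $\theta$ be the minimum of $T$ and the first $t$ with $\|z_t-\bar w(s_t)\|+\|q_t\|>\kappa$. The perturbation at step $t$ is $e_t=\delta^2\nabla h(w_{t-\tau},\delta)+\xi_t$, where $\xi_t=\xi(w_{t-\tau};B_t)$. For $t<\theta$ we have $\|e_t\|\le C_0\delta$, so Proposition 1 applies. Define

$$\Lambda=\sum_{t<\theta}\|q_t\|^2,\qquad J=\sum_{t<\theta}(\delta^2+\|\xi_t\|)^2,$$

$$Y=\max_{U\in\{U_\kappa,U_{C_1\delta}\}}\ \max_{t\le\theta}\Big|\sum_{k<t}\langle U(s_k)-z_k,P_\delta(z_k)\xi_k\rangle\Big| .$$

Assumption 2, Doob's inequality and the Cauchy–Schwarz inequality give

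$$\mathbb EJ\le C\Big(\delta^2+\frac{\sigma^2}{\delta^2}\Big),\qquad \mathbb EY^2\le C\frac{\sigma^2}{\delta^2},\qquad \sum_{t<\theta}E_t\le C(\sqrt{J\Lambda}+J). \tag{14}$$

### C.2 The oscillation has bounded total energy

Apply (10) with $u=U_\kappa(s_t)$. Moving $u$ to $U_\kappa(s_{t+1})$ changes $V$ by $O(\delta^2)$, and the term $\delta^2\nabla h$ in $e_t$ also contributes $O(\delta^2)$. Sum over $t<\theta$ and use (13) and $V\ge0$. This gives

$$\eta c_1\kappa\sum_{t<\theta}\|q_{t,\tau}\|^2\le C\kappa^2\Lambda+C(1+Y+\sqrt{J\Lambda}+J).$$

Next, $q_{t,l}=q_{t+\tau-l,\tau}+z_{t+\tau-l}-z_t$, and (6) gives $\|z_{k+1}-z_k\|\le C(\kappa\|q_k\|+\|e_k\|)$ for $k<\theta$. Bounding the last $\tau$ terms of $\Lambda$ separately, we obtain

$$\Lambda\le C\sum_{t<\theta}\|q_{t,\tau}\|^2+C\kappa^2\Lambda+C(1+J).$$

The constants in these two inequalities do not depend on $\kappa$. Fix $\kappa$ small enough to absorb the multiples of $\Lambda$, and apply Young's inequality to $\sqrt{J\Lambda}$. Then

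$$\Lambda\le C(1+Y+J),\qquad\text{and so}\qquad\mathbb E\Lambda\le C. \tag{15}$$

### C.3 The constraint is rarely violated

Let $\ell_t$ be the largest eigenvalue of $H_\delta(z_t)$. Set

$$\gamma=\delta^{2/5}\log(1/\delta),\qquad N=\lceil C_2\delta^{-2/5}\rceil,\qquad a=c_2/N,$$

with $C_2$ and $c_2$ chosen below. Call $t<\theta$ *unstable* if $\ell_t\ge\lambda_\tau+\gamma$. Say that the run *escapes from $t$* if, for some $0\le k\le N$, the history $(w_{t+k},\dots,w_{t+k-\tau})$ is farther than $a$ from $(z_t,\dots,z_t)$.

We claim that at an unstable time the conditional probability of escape is at least a constant $c_3>0$. The proof couples two runs, as in the analysis of saddle points in [23].

If $\|q_t\|>a$, the run has already escaped. Otherwise, start a second run that uses an independent batch at step $t$ and the same batches afterwards. Let $\Delta_k$ be the difference of the two histories at time $t+k$. Then $\Delta_1=(-\eta(\xi_t-\xi_t'),0,\dots,0)$.

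Let $v$ be a unit top eigenvector of $H_\delta(z_t)$. It lies within $O(a)$ of the row space of $\partial_wg(w_{t-\tau},\delta)$. Assumption 2, the Paley–Zygmund inequality and Markov's inequality show that, with probability at least $2c_3$,

$$|\langle\xi_t-\xi_t',v\rangle|\ge c\sigma,\qquad\|\xi_t-\xi_t'\|\le C\sigma. \tag{16}$$

Suppose (16) holds and neither run escapes. By item 1 of Assumption 2, we have $\Delta_{k+1}=(\mathbf A+\mathbf E_k)\Delta_k$ for $1\le k<N$, with $\|\mathbf E_k\|\le C(a+\delta)$. Here $\mathbf A$ is the direct sum of the $A_\lambda$ over the eigenvalues $\lambda$ of $H_\delta(z_t)$.

Expand the product and apply (12) with $\rho=\rho(\ell_t)\ge1+c\gamma$. We get

$$\|\Delta_N\|\ge\rho^{N-1}\sigma\big[c-C(e^{CN(a+\delta)}-1)\big].$$

For small $c_2$ and $\delta$, the bracket is at least $c/2$. Since $\sigma\ge\delta^{C_0}$, a large $C_2$ makes the right side exceed $2a$. This contradicts the assumption that neither run escapes. So at least one run escapes on the event (16). The two runs have the same conditional law, which proves the claim.

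Now suppose the run escapes from $t$ and $t+N<\theta$. By (6), for some $k\le N$,

$$a<\|q_{t+k}\|+C\sum_{l<k}\big(\|q_{t+l}\|^2+\|e_{t+l}\|\big).$$

Hence $\sum_{l=0}^N(\|q_{t+l}\|^2+N\|e_{t+l}\|^2)\ge ca^2$. Summing over $t$, the number of times $t<\theta$ from which the run escapes is at most $N+CN(\Lambda+NJ)/a^2$.

By the claim, (14) and (15), the expected number of unstable times is at most $CN^4$. Therefore the quantity $\Xi=\delta^2\sum_{t<\theta}(\ell_t-\lambda_\tau)_+$ satisfies

$$\mathbb E\,\Xi\le C\gamma+C\delta^2N^4\le C\gamma. \tag{17}$$

### C.4 Comparison with the flow

Let $u_t=U_{C_1\delta}(s_t)$ and $V_t=V(z_t,q_t;u_t)$. By (13), the first term on the right of (10) is nonpositive.

We have $u_{t+1}-u_t=\int_{s_t}^{s_{t+1}}\dot{\bar w}\,ds+O(\delta^3)$ and $\|z_{t+1}-z_t\|\le C(V_t+\delta)$. So moving the comparison point changes $V$ by

$$\begin{aligned}\|z_{t+1}-u_{t+1}\|^2-\|z_{t+1}-u_t\|^2={}&2\int_{s_t}^{s_{t+1}}\big\langle z_t-\bar w,\ P\nabla h(\bar w)+P\nabla^3G_0(\bar w)[\Sigma]\big\rangle ds\\&+O\big(\delta^2(V_t+\delta)\big).\end{aligned}$$

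The part containing $\nabla h$ cancels the term $2\eta\delta^2\langle u_t-z_t,P_\delta(z_t)\nabla h(w_{t-\tau},\delta)\rangle$ of (10), up to $O(\delta^2(V_t+\delta))$.

For the other part, note that $z_t$ lies within $O(\delta)$ of $\mathcal M$. Thus $P(\bar w)(z_t-\bar w)=z_t-\bar w+O(V_t+\delta)$. A Taylor expansion and the conditions on $\Sigma$ in (3) give

$$\begin{aligned}\langle z_t-\bar w,P\nabla^3G_0[\Sigma]\rangle&=\langle\Sigma,H_\delta(z_t)-H(\bar w)\rangle+O(V_t+\delta)\\&=\langle\Sigma,H_\delta(z_t)-\lambda_\tau I\rangle+O(V_t+\delta)\\&\le C\big((\ell_t-\lambda_\tau)_++V_t+\delta\big).\end{aligned}$$

Summing these estimates, for every $t\le\theta$,

$$V_t\le C\big(V_0+\delta+\Xi+Y+\sqrt{J\Lambda}+J\big)+C\sum_{k<t}\big(\|q_k\|^2+\delta^2\big)V_k .$$

Let $\Omega=\{J\le1,\ Y\le1\}$. By (14), $\mathbb P(\Omega^c)\le C\varepsilon_\delta$. On $\Omega$, (15) gives $\Lambda\le C$, so the coefficients in the last sum have bounded total. The discrete Gronwall inequality, (14) and (17) now give

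$$\mathbb E\big[\mathbf 1_\Omega\max_{t\le\theta}V_t\big]\le C\varepsilon_\delta .$$

If $\theta<T$, then $V_\theta\ge c\kappa^2$. Hence $\mathbb P(\theta<T)\le C\varepsilon_\delta$.

The first claim follows from $\|w_t-\bar w(s_t)\|^2\le C(V_t+\delta^2)$. The second holds on $\Omega\cap\{\theta=T\}$, because $G_\delta(w_t)\le C\|q_t\|^2$. ∎

## D Proof of Theorem 2

**Concentration.** To an example from cluster $j$, attach the vector $\chi=(e_j,\ e_j\otimes\tilde x,\ \tilde y)$, whose dimension is at most $3mD$. Let $\mathsf M=\mathbb E\chi\chi^\top$, and let $\widehat{\mathsf M}$ be its empirical version. By centering, $\mathsf M$ is block diagonal with first block $I_m/m$. Put

$$\mathsf M_R=\mathsf M+\operatorname{diag}\big(0_m,\ I/(1+R^2)\big),\qquad L=m+2+2R^2 .$$

The vectors $\mathsf M_R^{-1/2}\chi$ have squared norm at most $L$ and second moment at most $I$. By the matrix Bernstein inequality [24], their empirical second moment deviates from its mean by more than $\epsilon$ with probability at most

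$$6mD\exp\Big(-\frac{n\epsilon^2}{2L(1+\epsilon/3)}\Big).$$

Take $\epsilon=\frac{\sqrt3}{2}\epsilon_{\rm gen}$. With probability at least $1-\alpha$,

$$|\Theta^\top(\mathsf M-\widehat{\mathsf M})\Theta|\le\epsilon\,\Theta^\top\mathsf M_R\Theta\qquad\text{for every vector }\Theta. \tag{18}$$

Fix such a sample. Choosing $\Theta=(e_j,0,0)$ shows that $n_j/n\ge1/(2m)$.

**Input gradients along the flow.** Let $\beta_j(w)=\nabla_x\varphi(w;\mu_j)$. Let $\psi_j'$ be the gradient of $\psi$ in its first argument at $(W\mu_j;\vartheta)$. As observed in [18],

$$\beta_j=W^\top\psi_j',\qquad\nabla_W\varphi(w;\mu_j)=\psi_j'\mu_j^\top .$$

On $\mathcal C_\tau$ we have

$$\sum_j\frac{n_j}{n}\nabla_w\varphi(w;\mu_j)\nabla_w\varphi(w;\mu_j)^\top=H(w)\preceq\lambda_\tau I,$$

so $\|\psi_j'\|^2\le2m\lambda_\tau$. Lemma 1(b) gives $\|W\|^2\le2R_0^2+2\eta T_0h_0$ along the flow. Therefore

$$\sum_j\|\beta_j(\bar w(s))\|^2\le4m^2\eta\lambda_\tau\big(R_0^2/\eta+h_0T_0\big)\le R^2 .$$

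By Theorem 1, with probability tending to one, the iterates are bounded and satisfy $\sum_j\|\beta_j(w_t)\|^2\le R^2+o(1)$ for all $t\le T$.

**The risks.** Set

$$\Theta=\Big(\big(\tfrac{\varphi(w_t;\mu_j)-\nu_j}{\delta}\big)_j,\ (\beta_j(w_t))_j,\ -1\Big).$$

Uniformly over examples, $(\varphi(w_t;x)-y)/\delta=\langle\Theta,\chi\rangle+O(\delta)$. Thus

$$2F(w_t)/\delta^2=\Theta^\top\mathsf M\Theta+O(\delta)\big(1+\Theta^\top\mathsf M\Theta\big),$$

and the same relation holds between $F_{\mathcal S}$ and $\widehat{\mathsf M}$. We also have $\Theta^\top\mathsf M_R\Theta\le\Theta^\top\mathsf M\Theta+1+o(1)$. Now (18) gives

$$|F-F_{\mathcal S}|(w_t)\le(\epsilon+o(1))\big(F(w_t)+\delta^2/2\big),$$

uniformly in $t\le T$. Since $\epsilon<\epsilon_{\rm gen}$, the theorem follows. ∎

## E Extension to mixed delays

In $A_\lambda$ and $A_z$, replace $q_\tau$ in the first entry by $\sum_l\omega_lq_l$. In Lemma 3 and in (5), (6), (9) and (10), replace each quadratic expression in $q_\tau$ by its $\omega$-weighted average over $q_0,\dots,q_\tau$. Three points need checking.

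**Spectrum.** For small $\lambda>0$, one root is $1-\eta\lambda+o(\lambda)$ and the others are near zero. By continuity, all roots stay in the open disc for $0<\lambda<\lambda_\omega$. The hypothesis gives a simple outward crossing at $\lambda_\omega$. The statements about eigenvectors in Appendix B are unchanged, so (12) holds.

**Energy.** Let $\zeta$ be the critical root at $\lambda_\omega$. Replace $I+A^p$ by $Z=(A-\zeta I)(A-\bar\zeta I)$. The proof of Lemma 3 used only that the polynomial $1+x^p$ vanishes at the critical roots and has no zero in the open disc. The new polynomial has both properties.

**The cubic term.** Since $\zeta^3\ne1$, there is a real polynomial $\Phi(x)=\sum_k\Phi_kx^k$ with $\Phi(1)=1$ that vanishes at $\zeta^{\pm1}$ and $\zeta^{\pm3}$. Write $1-\Phi(x)=(1-x)\sum_k\Psi_kx^k$, and set $K_z(q)=\sum_k\Psi_kc_z(A_z^kq)$. Then

$$c_z(q)+K_z(A_zq)-K_z(q)=\sum_k\Phi_kc_z(A_z^kq).$$

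Dividing $x^k$ by $(x-\zeta)(x-\bar\zeta)$ gives $A_z^kq=\zeta^kq^++\bar\zeta^kq^-+O(\|Zq\|)$ for the finitely many $k$ involved. The vectors $q^\pm=O(\|q\|)$ do not depend on $k$.

The value $c_z(\zeta^kq^++\bar\zeta^kq^-)$ is a linear combination of $\zeta^{\pm k}$ and $\zeta^{\pm3k}$, and the weights $\Phi_k$ annihilate these sequences. The sum is therefore $O(\|q\|^2\|Zq\|)$, which replaces (8).

Proposition 1 follows as before. In C.2, use $\sum_l\omega_l\|q_l\|^2\ge\omega_\tau\|q_\tau\|^2$. In C.3, resample all batches of step $t$. Their independence gives (16) for the weighted noise. The rest of Appendices C and D is unchanged.

**Uniform weights.** The value $\zeta=1$ is never a root for $\lambda>0$. For $\zeta=e^{i\phi}$ with $0<\phi\le\pi$, the characteristic equation reads

$$\eta\lambda\sin\frac{(\tau+1)\phi}{2}=-2i(\tau+1)\sin^2\frac\phi2\;e^{i(\tau+1)\phi/2}.$$

For real $\lambda$ this forces $\cos\frac{(\tau+1)\phi}2=0$, and then $\eta\lambda=2(\tau+1)\sin^2\frac\phi2$. The smallest value is attained only at $\phi=\pi/(\tau+1)$. For $\tau\ge1$, this root is non-real and is not a cube root of unity.

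Solving the equation for $\lambda$ and differentiating its argument in $\phi$ gives $\operatorname{Re}(d\log\lambda/d\log\zeta)=(\tau+1)/2>0$. So the root is simple and crosses outward. ∎

## F Proof of Theorem 3

Here $G_0=\frac12a^2u_0^2$. On the component $\{u_0=0,\ a>0\}$ of $\mathcal M$, the only nonzero eigenvalue of $H$ is $a^2$. Decreasing $a$ verifies Assumption 1.

**The flow.** Put

$$L=\sqrt{n(1-\bar y^2)},\qquad \hat u=L^{-1}\sum_i(\tilde y_i-\bar y)\tilde x_i .$$

Then $\|\hat u\|=1$ and $\lambda_\tau\le L/2$. On the plane $u=k\hat u$, $k\in\mathbb R$, we have $h=(L-ak)^2/(2n)$, and $\nabla h$ is parallel to this plane. Until the constraint binds, the flow is therefore

$$\dot a=\frac{k(L-ak)}{n},\qquad\dot k=\frac{a(L-ak)}{n},\qquad a^2-k^2=1 .$$

While $a^2\le\lambda_\tau$ we have $ak\le L/2$, so $\frac d{ds}\log(a+k)\ge L/(2n)$. Hence $a^2$ reaches $\lambda_\tau$ at a time $s_*=O(\sqrt n\log(2\lambda_\tau))$. Let $T_*=s_*/\eta$.

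After $s_*$, keep $a=\sqrt{\lambda_\tau}$ and retain the equation for $k$. This solves (3) with $\Sigma$ equal to $k(L-ak)/(2an)\ge0$ times the projector onto the coordinate $u_0$. We obtain

$$h(\bar w(s))=\frac{\big(L-\sqrt{\lambda_\tau(\lambda_\tau-1)}\big)^2}{2n}\,e^{-2\lambda_\tau(s-s_*)/n}=\frac12e^{-2\lambda_\tau s/n}+O\Big(\bar y^2+\frac{\lambda_\tau\log(2\lambda_\tau)}{\sqrt n}\Big). \tag{19}$$

Since $h>0$, Lemma 1(d) shows that Theorem 1 applies.

**The error.** Write $u_\perp=u-u_0e_0$ and $g=au_0+\delta\bar r$. Direct computation gives

$$\frac{F}{\delta^2}=\frac12\Big[\Big(\frac g\delta-\bar r\Big)^2+\frac{a^2\|u_\perp\|^2}{D}+1\Big],$$

$$\frac{F-F_{\mathcal S}}{\delta^2}=\Big[\frac12-h+\frac{a^2\|u_\perp\|^2}{2D}+\frac{\bar r^2}2\Big]-\frac{\bar r\,g}{\delta}.$$

Define $\Gamma_\tau(T_0)$ as the last bracket evaluated at $\bar w(\eta T_0)$. Along the flow, $\bar r=-\bar y$ and $a^2\|u_\perp\|^2\le n$. Together with (19), this gives the stated formula.

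It remains to control $g$ over the window, which contains order $\delta^{-2}$ steps. All limits and bounds below are in probability. By Theorem 1, the average of $g^2/\delta^2$ is bounded, while $a\to\sqrt{\lambda_\tau}$ and $\bar r\to-\bar y$ uniformly on the window. The noise summed over the window tends to zero, because $\sigma/\delta\to0$.

Since $\partial_{u_0}F_{\mathcal S}=ag$, summing the updates of $u_0$ shows that $\sum_t(ag)(w_t)$ is bounded. The average of $ag/\delta$ therefore tends to zero. The same then holds for $g/\delta$ and $\bar rg/\delta$, which proves the first claim.

Next, $\partial_aF_{\mathcal S}=g(g+\delta\bar y)/a+\delta^2\partial_ah$, and the net change of $a$ over the window tends to zero. Summing the updates of $a$ shows that the average of $g^2/\delta^2$ converges to the average of

$$-a\,\partial_ah=\frac{ak(L-ak)}{n}\le\frac14 .$$

The limiting average of $F/\delta^2$ is thus at most $\frac12(\frac14+\frac12+\frac nD+1)$. This is less than $2$, since orthonormality forces $D\ge n$. ∎

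## G Proof of Proposition 2

We have $g(w,0)=\|u\|^2-\|v\|^2-\nu_1$. All its zeros are regular because $\nu_1\ne0$. The only nonzero eigenvalue of $H$ on $\mathcal M$ is $4\|w\|^2$, so $\mathcal C_\tau=\mathcal M\cap\{\|w\|^2\le R_\tau\}$.

At a boundary point, both $u$ and $v$ are nonzero because $|\nu_1|<R_\tau$. The tangent vector $-(u/\|u\|^2,\ v/\|v\|^2)$ decreases this simple eigenvalue to first order, so a small multiple of it verifies Assumption 1. Parts (c) and (d) of Lemma 1 give global existence and Assumption 2.

Following [25], use the variables $a=(u\odot u,\ v\odot v)$, in which $h$ is convex. Let $\mathbf e=(\mathbf 1,-\mathbf 1)$. Equation (3) becomes

$$\dot a=-4a\odot(\nabla_ah+\alpha_1\mathbf e+\alpha_2\mathbf 1).$$

The multipliers $\alpha_1,\alpha_2$ are locally bounded, so all coordinates of $a$ stay positive. Moreover $\alpha_2\ge0$, and $\alpha_2=0$ unless $\langle\mathbf 1,a\rangle=R_\tau$.

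Let $a^*$ minimize $h$ over $\{a\ge0:\langle\mathbf e,a\rangle=\nu_1,\ \langle\mathbf 1,a\rangle\le R_\tau\}$. This problem has the same value as the stated Lasso problem. The divergence

$$\mathrm{KL}(a)=\sum_i\big(a_i^*\log(a_i^*/a_i)-a_i^*+a_i\big)$$

is nonnegative and satisfies

$$\frac{d}{ds}\mathrm{KL}(a)=-4\langle a-a^*,\ \nabla_ah+\alpha_1\mathbf e+\alpha_2\mathbf 1\rangle\le-4\big(h(a)-h(a^*)\big).$$

Since $h$ is nonincreasing along the flow, $0\le h(a(s))-h(a^*)\le\mathrm{KL}(a(0))/(4s)$.

Finally, $2(h_{\rm pop}-h)$ is the quadratic form, evaluated at $(\beta,-1)$, of the difference between the population and empirical covariance matrices of $(\tilde x,\tilde y)$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ every entry of this difference is at most $C\sqrt{\log(2D/\alpha)/n}$ in absolute value. Since $\|(\beta,-1)\|_1\le1+R_\tau$ on $\mathcal C_\tau$, the bound follows. ∎
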